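\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lo}{z_{-}}
\newcommand{\hi}{z_{+}}
\newcommand{\lev}[1]{\langle #1\rangle}

\title{Sharp Thresholds for Approximating Acceptance in\\ Probabilistic Argumentation under the Constellation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the constellation approach to probabilistic argumentation, the probability that an argument is accepted is hard to compute. It is also hard to estimate, because every sampled scenario poses an $\NP$-hard problem. We ask when the probabilities alone make approximation tractable, on arbitrary attack graphs with independent arguments and attacks. The answer depends on a bound $\lambda$ on the expected number of attackers of each argument. Our main result is a computational phase transition at $\lambda=e=2.718\ldots$ For $\lambda<e$, credulous acceptance under admissible, complete, and preferred semantics, and skeptical acceptance under preferred semantics, have a fully polynomial randomized approximation scheme, provided that the outgoing attacks of each argument have bounded total probability and that each attack has probability below a small constant depending on the two bounds. At $\lambda=e$, some constant additive error is unattainable in polynomial time, however small that constant is chosen, unless $\NP=\RP$. We also settle credulous acceptance when $\lambda$ is the only restriction. The threshold is then $1$ for admissible, complete, and preferred semantics, whereas stable semantics is hard for every $\lambda>0$.
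\end{abstract}

\section{Introduction}

Argumentation frameworks (AFs) model conflicting information as a directed graph of arguments and attacks~\citep{Dung95}. Often one does not know which arguments will be raised or which attacks hold. The constellation approach~\citep{LiON11} attaches a probability to each of them, and so describes a random subframework. The central question is how likely it is that a given argument is accepted.

This question is computationally difficult. Computing the probability exactly is $\mathsf{FP}^{\#\mathsf{P}}$-complete~\citep{FazzingaFF18,FazzingaFF19}. \citet{PopescuW24} showed that the underlying counting problem is $\#{\cdot}\NP$-complete for admissible, complete, and stable semantics, while counting the subframeworks in which a given set is a complete extension lies in $\#\mathsf{P}$. They gave a tree-decomposition algorithm for the probability of a complete extension and left algorithms for acceptance to future work. The extra $\NP$ in their result also obstructs Monte Carlo estimation, since each sample is an instance of an $\NP$-complete problem. Indeed, \citet{AlfanoCGPT20} showed that credulous acceptance has no efficient additive approximation scheme in general, under standard assumptions.

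The usual way to prove such lower bounds is to embed a hard AF whose arguments and attacks are certain. In the instances on which Popescu and Wallner ran their experiments, almost nothing is certain, and such an AF would fall apart. This contrast raises the question that we study: \emph{how much uncertainty makes acceptance tractable, whatever the attack graph is?} We measure uncertainty by the \emph{in-load} $\lambda$, the largest expected number of attackers of an argument.

Our contributions are the following. All lower bounds assume $\NP\neq\RP$.
\begin{itemize}
\item For every $\lambda<e$ we give a fully polynomial randomized approximation scheme (FPRAS) for credulous acceptance under admissible, complete, and preferred semantics, for skeptical preferred acceptance, and for ideal acceptance. It requires a bound on the total probability of the attacks leaving an argument, and that single attacks are sufficiently improbable. The attack graph is arbitrary.
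\item The constant $e$ is optimal for the credulous and skeptical tasks. At in-load $e$ they are hard to approximate within a constant additive error, however improbable single attacks are. Hardness holds for bounded degree and uniform probabilities.
\item If only the in-load is bounded, the threshold for credulous acceptance under admissible, complete, and preferred semantics is exactly $1$.
\item If only the in-load is bounded, credulous acceptance under stable semantics is hard to approximate for every $\lambda>0$. So stable and admissible semantics, which have the same counting complexity, differ in approximability.
\end{itemize}

For $1<\lambda<e$, a linear number of arguments may have a path to the queried one in a sampled subframework. We prove that the part which remains relevant after computing the grounded labeling nevertheless has a size with an exponential tail. Above the threshold, we build reliable Boolean circuits out of improbable attacks. The constant $e$ is known from random graphs~\citep{KarpS81} and from games on random trees~\citep{HolroydM21}. Section~\ref{sec:discussion} describes what we take from this and other earlier work.

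\section{Background}

We recall AFs and their semantics~\citep{Dung95,DungMT07,CaminadaG09}, the constellation approach, and notions of approximation.

\begin{definition}
An AF is a pair $G=(A,R)$ with $A$ a finite set of arguments and $R\subseteq A\times A$ a set of attacks. A set $S\subseteq A$ \emph{defends} $a$ if $S$ attacks every attacker of $a$. A set $S$ with no attack between its members is \emph{conflict-free}. A conflict-free set $S$ is
\begin{itemize}
\item \emph{admissible} if it defends its members;
\item \emph{complete} if it consists of exactly the arguments it defends;
\item \emph{preferred} if it is a maximal complete set, and \emph{grounded} if it is the least one;
\item \emph{ideal} if it is the largest complete set contained in all preferred sets; and
\item \emph{stable} if it attacks all arguments outside $S$.
\end{itemize}
These sets are the \emph{extensions} under the respective semantics. An argument is \emph{credulously} accepted if it is in some extension, and \emph{skeptically} accepted if it is in all.
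\end{definition}

Credulous acceptance is the same under admissible, complete, and preferred semantics. In an AF without directed cycles of odd length, the preferred and the stable extensions coincide~\citep{Dung95}.

A \emph{complete labeling} assigns one of the labels $I$, $O$, $U$ to each argument, such that an argument is $I$ iff all its attackers are $O$, and is $O$ iff some attacker is $I$. Taking the arguments labeled $I$ is a bijection from complete labelings to complete extensions. The \emph{grounded labeling} corresponds to the grounded extension. It is computable in polynomial time, and its $I$ and $O$ labels are shared by all complete labelings.

We write $G[W]$ for the AF induced by $W$. Complete, preferred, and ideal semantics are \emph{directional}~\citep{BaroniG07}: if no argument outside $W$ attacks $W$, then the extensions of $G[W]$ are exactly the sets $E\cap W$ with $E$ an extension of $G$.

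\begin{definition}
A probabilistic AF (PAF) is a triple $F=(A,R,P)$, where $(A,R)$ is an AF and $P$ assigns a rational number in $(0,1]$ to each argument and attack. Each $x\in A\cup R$ has an independent \emph{coin} that succeeds with probability $P(x)$. An argument is \emph{present} if its coin succeeds. An attack is present if its coin succeeds and both endpoints are present. The present arguments and attacks form the random subframework $G$. The \emph{acceptance probability} of $a\in A$ is the probability that $a$ is present and accepted in $G$.
\end{definition}

This is the independence model used by \citet{PopescuW24}. We set $P(u,v)=0$ for $(u,v)\notin R$.

\paragraph{Approximation}
An \emph{FPRAS} is a randomized algorithm that, given $F$, $a$, and $\varepsilon\in(0,1)$, runs in time polynomial in the size of $F$ and $1/\varepsilon$, and with probability at least $3/4$ returns the acceptance probability up to a factor $1\pm\varepsilon$. An \emph{additive scheme} is defined in the same way with additive error $\varepsilon$. We call a task \emph{inapproximable} on a class of PAFs if there is a constant $\varepsilon>0$ such that a polynomial-time randomized algorithm achieving additive error $\varepsilon$ with probability $3/4$ on that class would imply $\NP=\RP$. This excludes both kinds of scheme. We use that $\NP\subseteq\mathsf{BPP}$ implies $\NP=\RP$~\citep{Ko82}.

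\section{Complexity Results for Approximate Acceptance}

Our parameters refer only to the probabilities.

\begin{definition}
For a PAF $F$, let $m(u,v)=P(u)P(u,v)$. The \emph{in-load} and the \emph{out-load} of $F$ are, respectively,
\[
\max_{v}\sum_{u} m(u,v)\qquad\text{and}\qquad \max_{u}\sum_{v}P(u,v).
\]
The class $\cC(\lambda,\Lambda,p)$ consists of the PAFs with in-load at most $\lambda$, out-load at most $\Lambda$, and $P(u,v)\le p$ for all attacks.
\end{definition}

Apart from self-attacks, $\sum_u m(u,v)$ is the expected number of attackers of $v$, given that $v$ is present.

\begin{example}
Take any AF with in- and out-degrees at most $d\ge\lambda$. Give each attack probability $\lambda/d$, and give the arguments any probabilities. The PAF lies in $\cC(\lambda,\lambda,\lambda/d)$. Its tree-width can be linear in $|A|$, and sampling need not break it into small pieces. For instance, with the complete attack graph, certain arguments, and $\lambda>1$, a linear number of arguments have a path to a given argument in $G$ with probability bounded away from zero~\citep{Karp90}.
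\end{example}

Our main result locates the threshold for improbable attacks.

\begin{theorem}\label{thm:e}
Consider credulous acceptance under admissible, complete, or preferred semantics, or skeptical acceptance under preferred semantics.
\begin{enumerate}
\item[(a)] For all $\lambda<e$ and $\Lambda<\infty$ there is a $p>0$ such that the acceptance probability has an FPRAS on $\cC(\lambda,\Lambda,p)$. This also holds for ideal semantics.
\item[(b)] For every $p>0$, the acceptance probability is inapproximable on $\cC(e,e,p)$.
\end{enumerate}
On PAFs without odd cycles, both parts also hold for credulous and skeptical acceptance under stable semantics.
\end{theorem}

The bound on single attacks cannot be dropped from part~(a). Without it, the threshold moves to $1$.

\begin{theorem}\label{thm:one}
Consider credulous acceptance under admissible, complete, or preferred semantics.
\begin{enumerate}
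\item[(a)] There is an additive scheme for all PAFs of in-load at most $1$. For every fixed $\lambda<1$, there is an FPRAS for all PAFs of in-load at most $\lambda$.
\item[(b)] For every $\lambda>1$, the acceptance probability is inapproximable on $\cC(\lambda,2,1)$.
\end{enumerate}
\end{theorem}

For stable semantics, no positive bound on the in-load alone suffices.

\begin{theorem}\label{thm:zero}
Let $p\in(0,1)$ be rational. Credulous acceptance under stable semantics is inapproximable on PAFs in which all arguments are certain and have at most two attackers, and all attacks have probability $p$. These PAFs have in-load at most $2p$; their out-load is unrestricted.
\end{theorem}

Sections~\ref{sec:pre} and~\ref{sec:analysis} prove Theorem~\ref{thm:e}(a), Section~\ref{sec:hard} proves Theorem~\ref{thm:e}(b), and Section~\ref{sec:ext} proves the other two theorems.

\section{Preprocessing Sampled Subframeworks}\label{sec:pre}

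The algorithm samples a subframework and discards everything that cannot affect the queried argument.

\begin{definition}
Let $V$ be the set of arguments labeled $U$ by the grounded labeling of $G$. The \emph{cone} of $a\in V$ is the set of arguments with a directed path to $a$ in $G[V]$, including $a$. The cone of $a\notin V$ is empty.
\end{definition}

\begin{lemma}\label{lem:cone}
Suppose that the cone $W$ of $a$ is nonempty. Under complete, preferred, and ideal semantics, $a$ is credulously (skeptically) accepted in $G$ iff it is so in $G[W]$.
\end{lemma}

\begin{proof}
All attackers of $V$ from outside $V$ have grounded label $O$. The grounded labels outside $V$ are justified by labels outside $V$. Hence restriction to $V$ is a bijection from the complete labelings of $G$ to those of $G[V]$. It preserves inclusion of extensions in both directions, and so it also preserves preferred and ideal extensions. In $G[V]$, no argument outside $W$ attacks $W$. Directionality gives the claim.
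\end{proof}

The next theorem is the main technical result behind the algorithm. We prove it in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:tail}
For all $\lambda<e$ and $\Lambda<\infty$ there are $p\in(0,1/2]$ and $C<\infty$ with the following property. For every $F\in\cC(\lambda,\Lambda,p)$, every argument $a$, and every integer $k\ge1$, the cone $W$ of $a$ in $G$ satisfies
\[
\Pr\bigl[\,|W|>Ck \mid a\text{ is present}\,\bigr]\le 3\cdot2^{-k}.
\]
\end{theorem}

\begin{algorithm}[h]
\caption{Approximate-Acceptance$(F,a,\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $k:=\lceil\log_2(768/\varepsilon)\rceil$;\quad $s:=\lceil(256/\varepsilon)^2\rceil$;\quad $\mathit{count}:=0$
\FOR{$i=1,\dots,s$}
\STATE sample $G$ conditioned on $a$ being present
\STATE compute the grounded labeling of $G$ and the cone $W$ of $a$
\STATE \textbf{if} $a$ is labeled $I$, or $0<|W|\le Ck$ and $a$ is accepted in $G[W]$, \textbf{then} increment $\mathit{count}$
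\ENDFOR
\RETURN $P(a)\cdot \mathit{count}/s$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:e}(a)]
Run Algorithm~\ref{alg:main}, deciding acceptance in $G[W]$ by exhaustive search. This search takes time $2^{O(Ck)}$, which is polynomial in $1/\varepsilon$.

Let $\theta$ be the probability that $a$ is accepted, given that it is present. An unattacked argument is accepted in all the tasks considered. Since $1-x\ge4^{-x}$ on $[0,1/2]$ and $\lambda<3$,
\[
\theta\ \ge\ (1-P(a,a))\prod_{u\ne a}(1-m(u,a))\ \ge\ \tfrac12\cdot4^{-3}=\tfrac1{128}.
\]
By Lemma~\ref{lem:cone} and Theorem~\ref{thm:tail}, the expectation of $\mathit{count}/s$ is within $3\cdot2^{-k}\le\varepsilon/256$ of $\theta$. By Chebyshev's inequality, $\mathit{count}/s$ is within $\varepsilon/256$ of its expectation with probability at least $3/4$. The total error is then at most $\varepsilon\theta$. If $F$ has no odd cycle, neither has $G$, and stable semantics coincides with preferred semantics.
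\end{proof}

Taking $k=\lceil\log_2(3|A|/\varepsilon)\rceil$ and a union bound gives a further consequence. With probability $1-\varepsilon$, the acceptance of \emph{every} argument of $G$ is decided exactly, in time polynomial in $|A|$ and $1/\varepsilon$.

\section{Analysis of the Sampling Algorithm}\label{sec:analysis}

We prove Theorem~\ref{thm:tail}. Throughout, we condition on $a$ being present. We first bound a sum over paths in an idealized tree model. We then show that the model describes $G$ accurately away from a small neighborhood of the part of $G$ that has already been inspected. Finally, a large cone would let us find long undecided paths outside this neighborhood many times in a row, which is exponentially unlikely.

\paragraph{Constants}
We choose the following in order. All depend only on $\lambda$ and $\Lambda$.
\begin{itemize}
\item Choose $\eta\in(0,1/30]$ with $\rho:=\lambda(1/e+20\eta)<1$.
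\item Choose a depth $D\ge1$ with $3(\lambda/e)^{\lfloor (D-1)/2\rfloor}\le\eta$.
\item Let $Q=\sum_{j=0}^{D}3^j$, $\ M=\lceil Q/\eta\rceil$, and $C_1=1+\lceil 5\Lambda\eta^{-1}\sum_{j=0}^{D-1}\Lambda^j\rceil$.
\item Choose an even $\ell\ge2$ such that $B:=\ell+1+\ell M$ satisfies $e(C_1B+1)\rho^{\ell/2}\le1/2$. This is possible because $B$ is linear in $\ell$.
\item Choose $p\in(0,1/2]$ with $(5B+3)pQ\le\eta$.
\end{itemize}

\paragraph{The Tree Model}
For $v\in A$, define a random tree $\cT_j(v)$ whose nodes have arguments as types. The root has type $v$. A node of type $w$ at depth less than $j$ has, independently for each $u$, a Poisson number of children of type $u$, with mean $m(u,w)$. Nodes at depth $j$ are labeled $U$. Any other node is labeled $O$ if some child is $I$, is labeled $I$ if all children are $O$, and is labeled $U$ otherwise.

Let $x_j(v)$ be the probability that the root is $I$, and $y_j(v)$ the probability that it is not $O$. Put $y(v)=y_D(v)+3\eta$.

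\begin{lemma}\label{lem:paths}
For every $v_0\in A$,
\[
\sum_{v_1,\dots,v_\ell\in A}\ \prod_{i=1}^{\ell} m(v_i,v_{i-1})\,y(v_i)\ \le\ \rho^{\ell/2}.
\]
\end{lemma}

\begin{proof}
Let $\alpha_j(v)=\sum_u m(u,v)x_j(u)$ and $\beta_j(v)=\sum_u m(u,v)y_j(u)$. Both lie in $[0,3]$. Poisson thinning gives
\[
x_0=0,\qquad y_0=1,\qquad x_{j+1}=e^{-\beta_j},\qquad y_{j+1}=e^{-\alpha_j}.
\]
By induction, $x_j$ is nondecreasing and $y_j$ is nonincreasing in $j$. Define $(\Phi\mu)(v)=\sum_u m(u,v)e^{-\mu(u)}$. Then $\alpha_{j+2}=\Phi^2\alpha_j$ and $\beta_{j+2}=\Phi^2\beta_j$.

Suppose $\|\mu-\mu'\|_\infty\le\delta$. For each $u$, the numbers $(\Phi\mu)(u)$ and $(\Phi\mu')(u)$ are both zero, or their logarithms differ by at most $\delta$. The derivative of $z\mapsto\exp(-e^z)$ has absolute value at most $1/e$. Hence $\|\Phi^2\mu-\Phi^2\mu'\|_\infty\le(\lambda/e)\delta$. It follows that $\|\beta_j-\alpha_j\|_\infty\le3(\lambda/e)^{\lfloor j/2\rfloor}$, and so $\beta_D\le\beta_{D-1}\le\alpha_{D-1}+\eta$.

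For any $w$, writing $\alpha=\alpha_{D-1}(w)$, we obtain
\[
y(w)\sum_u m(u,w)y(u)\ \le\ (e^{-\alpha}+3\eta)(\alpha+10\eta)\ \le\ 1/e+20\eta .
\]
Thus summing over $v_{\ell-1}$ and $v_\ell$ contributes a factor of at most $\rho$. Repeat this $\ell/2$ times.
\end{proof}

\paragraph{Histories}
We inspect $G$ by \emph{asking} pairs $(u,v)$, that is, by finding out whether $(u,v)$ is a present attack. A \emph{history} with \emph{known set} $K$ is an event of positive probability of the following form: all arguments of $K$ are present, and certain asked pairs $(u,v)$ with $v\in K$ have specified answers, where the answer is ``no'' whenever $u\notin K$. The next lemma holds for every PAF.

\begin{lemma}\label{lem:history}
Given a history with known set $K$, the coins of the unasked pairs and of the arguments outside $K$ are mutually independent. The former keep their probabilities. An argument $u\notin K$ is present with probability between $P(u)\bigl(1-\sum_{z\in K}P(u,z)\bigr)$ and $P(u)$.
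\end{lemma}

\begin{proof}
The history is a conjunction of conditions on disjoint sets of coins, none of which belongs to an unasked pair. For $u\notin K$, the condition is that the coin of $u$ fails or the coins of all asked pairs $(u,z)$ fail. The second alternative has probability $\pi\ge1-\sum_{z\in K}P(u,z)$. So $u$ is present with conditional probability $P(u)\pi/(1-P(u)+P(u)\pi)$, which lies in $[P(u)\pi,P(u)]$.
\end{proof}

To measure how much a history disturbs the tree model, define
\[
\kappa(z,w)=2P(z,w)+\sum_u m(u,w)P(u,z),\qquad
h_K(v)=\sum_{z\in K}\sum_{w\in A}\kappa(z,w)\sum_{j=0}^{D-1}m^j(w,v).
\]
Here $m^j$ is the $j$-th power of the matrix $m$, so $m^j(w,v)$ is the expected number of nodes of type $w$ at depth $j$ of $\cT_D(v)$. The \emph{halo} of $K$ is
\[
X(K)=K\cup\{v\mid h_K(v)>\eta\}.
\]
It grows with $K$. We have $\kappa(z,w)\le5p$ and $\sum_v m^j(w,v)\le\Lambda^j$. Since $m(u,w)P(u,z)=m(u,z)P(u,w)$, we also have $\sum_w\kappa(z,w)\le5\Lambda$. Summing $h_K(v)$ over $v$ therefore gives
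\begin{equation}\label{eq:halo}
|X(K)|\le C_1|K|.
\end{equation}

\paragraph{Rounds}
Fix a history with known set $K$. A \emph{candidate} is a sequence $(v_0,\dots,v_\ell)$ of distinct arguments with $v_0\in X(K)$ and $v_1,\dots,v_\ell\notin X(K)$. Its \emph{round} first checks that the path $v_\ell\to\dots\to v_0$ is present in $G$, and fails if it is not. Otherwise the arguments of the path become known, its attacks count as asked, and we \emph{test} $v_1,\dots,v_\ell$ in turn.

The test of $v_i$ grows a tree with root $v_i$ in breadth-first order. For each node $w$ of depth less than $D$, it asks all pairs $(u,w)$ one by one in a fixed order. For $i<\ell$ it skips the pair $(v_{i+1},v_i)$. On a positive answer, the test aborts if $u$ is already known. Otherwise $u$ becomes known and becomes a child of $w$. The test also aborts as soon as the tree has more than $M$ nodes. If it does not abort, it labels its tree as in the tree model of depth $D$, and it \emph{refutes} $v_i$ if the root is $O$.

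The round \emph{succeeds} if the path is present and no $v_i$ is refuted. After the path check, the information gathered is a history at every moment, and at most $B$ arguments become known in the round.

Refutations are sound. In a test that does not abort, the children of a non-root node of depth less than $D$ are exactly its attackers in $G$. By induction, the $I$ and $O$ labels of non-root nodes agree with the grounded labeling of $G$. A refuted argument therefore has grounded label $O$. In particular, \emph{the round of a candidate that forms a path in $G[W]$ succeeds}, where $W$ is the cone of $a$.

\begin{lemma}\label{lem:round}
Given a history with known set $K$ and an argument $v_0\in X(K)$, the expected number of candidates that start with $v_0$ and whose round succeeds is at most $\rho^{\ell/2}$.
\end{lemma}

\begin{proof}
Fix a candidate. If $(v_1,v_0)$ has already been asked, the answer was ``no'' and the round fails. Otherwise no pair of the path has been asked. By Lemma~\ref{lem:history}, the path is then present with probability at most $\prod_i m(v_i,v_{i-1})$. In view of Lemma~\ref{lem:paths}, it suffices to show that, given the history at the start of the test of $v=v_i$, this test fails to refute $v$ with probability at most $y(v)$.

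We couple the test with $\cT_D(v)$ node by node. Suppose that they agree so far and the test is about to process $w$, with current known set $K'$. Except for the skipped pair, no pair $(u,w)$ has been asked. By Lemma~\ref{lem:history}, the answers are independent. We couple each answer with the number of children of type $u$ in the tree model.
\begin{itemize}
\item For $u\in K'$, we declare an error if the test receives a positive answer or the model has a child of type $u$. This has probability at most $2P(u,w)$, also for the skipped pair.
\item For $u\notin K'$, the answer is a Bernoulli variable whose mean is within $m(u,w)\sum_{z\in K'}P(u,z)$ of $m(u,w)$. Bernoulli and Poisson variables of the same mean $b$ have total variation distance at most $b^2$. So we can couple the two variables such that they differ, which is an error, with probability at most $m(u,w)\sum_{z\in K'}P(u,z)+m(u,w)^2$.
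\end{itemize}
As $|K'\setminus K|\le B$, the probability of an error at $w$ is at most
\[
\sum_{z\in K'}\kappa(z,w)+3p\ \le\ \sum_{z\in K}\kappa(z,w)+(5B+3)p .
\]
Sum this over the nodes of $\cT_D(v)$ of depth less than $D$, and take expectations. The expected size of $\cT_D(v)$ is at most $Q$, and $v\notin X(K)$. So an error occurs with probability at most $h_K(v)+(5B+3)pQ\le2\eta$. Moreover, $\cT_D(v)$ has more than $M$ nodes with probability at most $Q/M\le\eta$. If neither happens, the test does not abort and builds exactly $\cT_D(v)$. Hence it fails to refute $v$ with probability at most $y_D(v)+3\eta=y(v)$.
\end{proof}

\begin{lemma}\label{lem:hit}
With probability at least $1-2^{-k}$, there is a set $X\ni a$ of at most $C_1Bk$ arguments such that $G[W]$ has no simple path $v_\ell\to\dots\to v_0$ with $v_0\in X$ and $v_1,\dots,v_\ell\notin X$.
\end{lemma}

\begin{proof}
Start from the history ``$a$ is present'' and perform rounds one after another, each from the history left by the previous one. Keep the halo in a list. After each round, append its new members in a fixed order. A \emph{run} is a sequence of $k$ successful rounds such that the list positions $i_1,\dots,i_k$ of their starting arguments $v_0$ are nondecreasing.

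After fewer than $k$ rounds, at most $kB$ arguments are known. By~\eqref{eq:halo}, the list then has length at most $C_1Bk$. So the number of possible position sequences is at most
\[
\binom{C_1Bk+k}{k}\le\bigl(e(C_1B+1)\bigr)^k .
\]
Fix one of them. For any choice of the first $j-1$ candidates, the successful outcomes of their rounds are disjoint histories. Each such history determines entry $i_j$ of the list, if there is one. By Lemma~\ref{lem:round} and induction on $j$, the expected number of runs with these positions is at most $\rho^{k\ell/2}$. By the choice of $\ell$, a run exists with probability at most $2^{-k}$.

Suppose that $G$ has no run. Repeatedly take the first entry of the list that starts a candidate forming a path in $G[W]$, and perform the round of such a candidate. All these rounds succeed. The halo only grows, so an entry that has no such candidate never acquires one. Hence the positions are nondecreasing, and the process stops after fewer than $k$ rounds. The final halo is the required set.
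\end{proof}

\paragraph{From Paths to Size}
Call a set $T\ni a$ of present arguments \emph{rooted} if each member has a path to $a$ in $G[T]$. Let $\partial T$ be the set of attackers of $T$ in $G$ that lie outside $T$.

\begin{lemma}\label{lem:growth}
With probability at least $1-2\cdot2^{-k}$, every rooted set $T$ with $|T|\ge k$ has $|\partial T|\le9|T|$.
\end{lemma}

\begin{proof}
A rooted set of size $t$ has a spanning tree directed towards $a$. There are at most $4^t$ ordered rooted trees with $t$ nodes. For each, the expected number of present copies with root $a$ is at most $3^{t-1}$, as one sees by summing out the leaves one at a time. Given that a copy with node set $T$ is present, the events $u\in\partial T$ for $u\notin T$ are independent, and their probabilities sum to at most $3t$. So $\Ex[e^{|\partial T|}]\le e^{3(e-1)t}$. By Markov's inequality, a violating set of size $t$ exists with probability at most $(12\,e^{3(e-1)-9})^t\le2^{-t}$. Now sum over $t\ge k$.
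\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The conclusions of Lemmas~\ref{lem:hit} and~\ref{lem:growth} both hold with probability at least $1-3\cdot2^{-k}$. Assume that they do. Let $s=\ell C_1Bk$ and suppose $|W|>s$. Fix a spanning tree of $G[W]$ directed towards $a$. Following this tree from any argument, we reach $X$ within $\ell-1$ steps. Hence the union of the tree paths from $X\cap W$ to $a$ has at most $\ell|X|\le s$ arguments. Extend it inside $W$ to a rooted set $T_0$ of size $s$.

Put $T_{j+1}=T_j\cup\partial T_j$. Each $T_j$ is rooted and has size at least $k$, so $|T_{j+1}|\le10|T_j|$. Since $W\subseteq T_\ell$, we get $|W|\le10^\ell s$. Take $C=10^\ell\ell C_1B$.
\end{proof}

\section{Hardness with Improbable Attacks}\label{sec:hard}

We prove a more precise form of Theorem~\ref{thm:e}(b). For $q<1$, it concerns PAFs in which no argument and no attack is certain.

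\begin{theorem}\label{thm:hard}
Let $d\ge2$ be an integer, and let $p\in(0,1)$ and $q\in(0,1]$ be rationals with
\[
dpq>(1+1/d)^{d-1}.
\]
Consider the PAFs without odd cycles in which all in- and out-degrees are at most $d$, all attacks have probability $p$, and all arguments have probability $q$. On this class, credulous acceptance under admissible, complete, preferred, and stable semantics is inapproximable. So is skeptical acceptance under preferred and stable semantics.
\end{theorem}

Theorem~\ref{thm:e}(b) follows by taking $q=1$, $d$ large, and $p$ with $(1+1/d)^{d-1}<dp<e$.

We give a randomized reduction from 3-SAT. A truth value is represented by the fraction of a large set of arguments that belongs to an extension. Two difficulties arise. First, the extension is chosen after the coins are tossed, so it might exploit the failures of the circuit. Second, different arguments may be accepted thanks to different extensions, so it is not enough to control each extension separately.

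\paragraph{A Bistable Map}
Let $f(z)=q(1-pz)^d$ on $[0,1]$. This is the probability that an argument is in a stable extension when its $d$ potential attackers are in it independently with probability $z$, independently of its own coins. The map is strictly decreasing and has a unique fixed point $z^*$, with $f(q)<z^*<q$. We have $|f'(z^*)|=dpz^*/(1-pz^*)$. This exceeds $1$ iff $pz^*>1/(d+1)$. Since $pz^*=pq(1-pz^*)^d$, that is equivalent to $pq\,(d/(d+1))^d>1/(d+1)$, which is our hypothesis.

Let $g=f\circ f$. As $g(0)>0$, $g(1)<1$, and $g'(z^*)>1$, the map $g$ has fixed points $\lo<z^*<\hi$. Its derivative
\[
g'(z)=(dpq)^2\bigl((1-pz)(1-pf(z))\bigr)^{d-1}
\]
is strictly log-concave, because $f$ is convex. So $g'$ takes the value $1$ at most twice. By Rolle's theorem, it does so once in $(\lo,z^*)$ and once in $(z^*,\hi)$, and $g$ has no further fixed point. Consequently $f$ exchanges $\lo$ and $\hi$, and
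\begin{equation}\label{eq:stable}
|f'(\lo)|\cdot|f'(\hi)|=g'(\lo)<1 .
\end{equation}
Since $g$ is increasing, its iterates converge to $\lo$ on $[0,z^*)$ and to $\hi$ on $(z^*,1]$, uniformly outside any neighborhood of $z^*$.

\begin{lemma}\label{lem:orbit}
For every $\gamma>0$ there are $t\in\mathbb N$ and $\xi>0$ such that every sequence $z_0,z_1,\ldots$ in $[0,1]$ with $|z_{j+1}-f(z_j)|\le\xi$ for all $j$ satisfies the following for $j\ge t$:
\begin{itemize}
\item $\lo-\gamma\le z_j\le\hi+\gamma$;
\item if $z_0\le z^*-\gamma$, then $|z_j-f^j(\lo)|\le\gamma$; and
\item if $z_0\ge z^*+\gamma$, then $|z_j-f^j(\hi)|\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\lo+2\gamma<z^*<\hi-2\gamma$. Choose an even $t>0$ such that exact orbits satisfy the conclusions with error $\gamma/2$. By uniform continuity, choose $\xi$ such that the sequence stays within $\gamma/2$ of the exact orbit of $z_0$ for $2t$ steps. This proves the claim for $t\le j\le2t$. If $z_0$ satisfies one of the two hypotheses, then $z_t$ satisfies the same one. So we can repeat the argument from $z_t$, from $z_{2t}$, and so on.
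\end{proof}

\paragraph{Cells}
The PAF is built from sets of arguments that we call \emph{cells}, together with private auxiliary arguments. The \emph{density} of a cell in an extension is the fraction of all its arguments, present or not, that belong to the extension. There are three kinds of cell. All random choices below are independent.
\begin{itemize}
\item A \emph{source} consists of arguments $u_i$. Each has a private partner $u_i'$, and the two attack each other.
\item A \emph{layer} has one input cell, and both have the same size $N$. Enumerate the input in uniformly random order as $w_1,\dots,w_N$. The $i$-th argument of the layer is attacked by $w_i,\dots,w_{i+d-1}$, with indices modulo $N$. If the input has density $z$, the \emph{target} of the layer is $f(z)$.
\item A \emph{reader} has one or two input cells of size $N$, and has size $N$ or $2N$. It has rational parameters $\alpha\in(0,1/2]$ and $\beta\in[0,1-\alpha]$. A fraction $\alpha$ of its arguments have one attacker each. These attackers are distinct: they form initial segments, of equal length, of random enumerations of the inputs. A fraction $\beta$ of its arguments are unattacked. Each remaining argument has $d$ private unattacked attackers. If the inputs have mean density $z$, the target is
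\[
\psi(z)=\alpha q(1-pz)+\beta q+(1-\alpha-\beta)f(q).
\]
\end{itemize}

Cells are connected acyclically, so the only cycles are the pairs $u_i,u_i'$, which have no other attackers. All credulous tasks in Theorem~\ref{thm:hard} therefore coincide, as do the two skeptical ones, and we may work with stable extensions.

Call a pair \emph{free} if both of its attacks are present. A \emph{choice} $\chi$ assigns a bit to every pair, free or not. It determines a stable extension $E_\chi$ of $G$: from a free pair we take $u_i$ if the bit is $1$ and $u_i'$ otherwise, and everything else is forced. Every stable extension arises in this way. For fixed $\chi$, the events $u_i\in E_\chi$ are independent. Their probability is
\begin{equation}\label{eq:source}
s_0:=q(1-pq)\ \text{ if the bit is }0,\qquad s_0+p^2q^2\ \text{ if the bit is }1 .
\end{equation}

A layer or reader is \emph{$\xi$-accurate} for $\chi$ if its density in $E_\chi$ is within $\xi$ of its target. Until the end of the proof, probabilities refer to both the random enumerations and the coins.

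\begin{lemma}\label{lem:accurate}
For every $\xi>0$ there is a $c>0$ such that the following holds for large $N$. Fix $\chi$, a layer or reader of size $N$, and all random outcomes for the cells preceding it. Then the cell is $\xi$-accurate for $\chi$ with probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
The fixed outcomes determine $E_\chi$ on the inputs. The expected density is within $d^2/N$ of the target, since this bounds the difference between drawing $d$ attackers with and without replacement. Consider the expected density given the enumerations. A transposition in an enumeration changes it by at most $2d/N$. A function of one or two independent random permutations of $\Theta(N)$ elements that changes by $O(1/N)$ under a transposition deviates from its mean by $\xi/3$ with probability $e^{-\Omega(\xi^2N)}$; this is the bounded differences inequality for permutations~\citep{McDiarmid89}. Given the enumerations, the arguments of the cell belong to $E_\chi$ independently. Hoeffding's inequality gives a bound of the same form for a further deviation of $\xi/3$.
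\end{proof}

\paragraph{Gates}
Fix $0<\tau\le(\hi-\lo)/10$ with $\lo+2\tau<z^*<\hi-2\tau$. A density is \emph{low} if it is within $\tau$ of $\lo$, \emph{high} if it is within $\tau$ of $\hi$, and \emph{regular} if it lies in $[\lo-\tau,\hi+\tau]$.

For distinct $s,s'\in[0,1]$, we construct an \emph{$(s,s')$-gate}, which is a reader followed by a constant number of layers. It behaves as follows whenever its cells are $\xi$-accurate, for a sufficiently small constant $\xi$. Let $z$ be the mean input density.
\begin{itemize}
\item The last layer, called the output, is regular.
\item If $s<s'$, the output is low for $z\le s$ and high for $z\ge s'$.
\item If $s>s'$, the output is low for $z\ge s$ and high for $z\le s'$.
\end{itemize}
To construct it, recall that $f(q)<z^*<q$. So for small rational $\alpha>0$ there is a $\beta\in(0,1-\alpha)$ with $\psi((s+s')/2)=z^*$. As $\psi$ is strictly decreasing, $\psi(s)$ and $\psi(s')$ lie on opposite sides of $z^*$. This remains true after perturbing $\beta$ to a rational. Choose $\gamma\le\tau$ such that both have distance at least $2\gamma$ from $z^*$, and take $t$ and $\xi\le\gamma$ from Lemma~\ref{lem:orbit}. Append $t$ or $t+1$ layers, whichever gives the required orientation.

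We use five types of gate. Write $\lev{\theta}=\lo+\theta(\hi-\lo)$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & detector & copy & negation & and & or\\
\midrule
inputs & 1 & 1 & 1 & 2 & 2\\
$s$ & $s_0+p^2q^2/3$ & $\lev{0.5}$ & $\lev{0.5}$ & $\lev{0.6}$ & $\lev{0.1}$\\
$s'$ & $s_0+2p^2q^2/3$ & $\lev{0.9}$ & $\lev{0.1}$ & $\lev{0.9}$ & $\lev{0.4}$\\
\bottomrule
\end{tabular}
\end{center}
Copy gates preserve low and high. On regular inputs, an and-gate is low if some input is low, and high if both are high. Likewise an or-gate is high if some input is high, and low if both are low.

For the last part of the construction, use~\eqref{eq:stable} to fix $\gamma_0\in(0,\tau]$ and $b_0,b_1$ with $b_0b_1<1$, such that $|f'|<b_0$ within distance $\gamma_0$ of $\lo$ and $|f'|<b_1$ within distance $\gamma_0$ of $\hi$. Let $t_0$ be the number of steps given by Lemma~\ref{lem:orbit} for $\gamma_0$. Fix one $\xi$ that is small enough for this application of the lemma and for all five gates. From now on, accurate means $\xi$-accurate.

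\paragraph{The Reduction}
Let $\varphi$ be a 3-CNF with at most $n$ variables and at most $n$ clauses.
\begin{enumerate}
\item For each variable $x$, create a source of a common size $\Theta(n)$, divisible by twice the denominators of all gate parameters. Attach a detector, followed by $\lceil2\log_2n\rceil$ copy gates that each double the size. Call the resulting cell $Z_x$, and let $N=\Theta(n^3)$ be its size. All further cells have size $N$.
\item Attach a copy gate and a negation gate to $Z_x$. Their outputs represent the literals $x$ and $\neg x$.
\item Evaluate $\varphi$ from the literals by and-gates and or-gates, inserting copy gates so that no cell is read more than twice. Call the final output $Y_0$.
\item Append a chain of layers $Y_1,\dots,Y_{2N}$ to $Y_0$.
\end{enumerate}
The PAF has $O(N)$ cells and polynomial size. All in-degrees are at most $d$. A source feeds one reader, and any other cell feeds either one layer or at most two readers. So all out-degrees are at most $d$.

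There are only $2^{O(n^2)}$ choices. By Lemma~\ref{lem:accurate} and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:all}
\text{all cells of Steps 2--4 are accurate for all choices.}
\end{equation}
This resolves the first difficulty. The long chain in Step~4 resolves the second.

\begin{lemma}\label{lem:sat}
If $\varphi$ is satisfiable, then with probability $1-o(1)$ there is a stable extension in which $Y_{2N}$ is high and $Y_{2N-1}$ is low.
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and let $\chi$ give each pair the value of its variable. By~\eqref{eq:source} and Hoeffding's inequality, all source densities are within $p^2q^2/3$ of their means with probability $1-o(1)$. By Lemma~\ref{lem:accurate}, the $O(n\log n)$ other cells of Step~1 are accurate for this one $\chi$ with probability $1-o(1)$. Then $Z_x$ is high for true $x$ and low for false $x$. Given~\eqref{eq:all}, the true literals are high, and by induction so are all gates that evaluate to true. Hence $Y_0$ is high, and Lemma~\ref{lem:orbit} gives the claim.
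\end{proof}

\begin{lemma}\label{lem:unsat}
If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ all stable extensions agree on $Y_{2N-1}\cup Y_{2N}$, and in all of them $Y_{2N}$ is low and $Y_{2N-1}$ is high.
\end{lemma}

\begin{proof}
Assume~\eqref{eq:all} and consider any $\chi$. Declare $x$ true iff $Z_x$ has density at least $\lev{0.5}$ in $E_\chi$. All literals are regular, and the false ones are low. By induction, all gates that evaluate to false are low. So $Y_0$ is low for every $\chi$, and Lemma~\ref{lem:orbit} gives the claim about densities.

To prove agreement, we compare all extensions with one reference sequence. Let $S_0=\emptyset$, and let $S_{j+1}$ consist of the present arguments of $Y_{j+1}$ that $S_j$ does not attack in $G$. The proof of Lemma~\ref{lem:accurate} applies to these sets as well. So, with probability $1-o(1)$, all layers $Y_j$ are accurate for the reference sequence.

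Now fix $\chi$, without conditioning on~\eqref{eq:all}. The sets $E_\chi\cap Y_j$ satisfy the same recursion as the sets $S_j$. The recursion reverses inclusions and $S_0\subseteq E_\chi\cap Y_0$. Hence, for every $j$, one of $S_j$ and $E_\chi\cap Y_j$ contains the other. Let $z_j$ be the density of the smaller set and $\Delta_j$ the density of their difference.

An argument of $Y_{j+1}$ lies in the next difference only if it is present, is attacked in $G$ from the current difference, and is not attacked in $G$ from the smaller set. Let $\mathcal F_j$ denote all random outcomes up to $Y_j$. A union bound over the $d$ attackers gives
\[
\Ex[\Delta_{j+1}\mid\mathcal F_j]\ \le\ dpq\,\Delta_j\Bigl((1-pz_j)^{d-1}+\frac{d^2}{N}\Bigr)\ \le\ \Bigl(|f'(z_j)|+\frac{d^3}{N}\Bigr)\Delta_j ,
\]
where $d^2/N$ again accounts for drawing without replacement.

Let $\mathcal A_j$ be the event that $Y_0$ is low for $\chi$ and that $Y_1,\dots,Y_j$ are accurate for both $\chi$ and the reference sequence. It is determined by $\mathcal F_j$, and $\mathcal A_{j+1}\subseteq\mathcal A_j$. On $\mathcal A_j$ with $j\ge t_0$, Lemma~\ref{lem:orbit} gives $|z_j-f^j(\lo)|\le\gamma_0$. For large $N$ and $j\ge t_0$, therefore,
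\[
\Ex[\Delta_{j+1}\mathbf 1_{\mathcal A_{j+1}}]\le b_{j\bmod2}\,\Ex[\Delta_j\mathbf 1_{\mathcal A_j}] .
\]
We have $b_0b_1<1$, and a nonzero $\Delta_j$ is at least $1/N$. So the probability that $\mathcal A_{2N-1}$ holds and $\Delta_{2N-1}>0$ is $e^{-\Omega(N)}$. Take a union bound over the $2^{O(n^2)}$ choices. By the first two paragraphs, $\mathcal A_{2N-1}$ holds for all choices with probability $1-o(1)$. Hence, with probability $1-o(1)$, we have $E_\chi\cap Y_{2N-1}=S_{2N-1}$ for all $\chi$. Agreement on $Y_{2N}$ follows from the recursion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider the fraction of arguments of $Y_{2N}$ that are credulously accepted in $G$. By Lemmas~\ref{lem:sat} and~\ref{lem:unsat}, with probability $1-o(1)$ it is at least $\hi-\tau$ if $\varphi$ is satisfiable, and at most $\lo+\tau$ otherwise. By Markov's inequality, for all but an $o(1)$ fraction of the enumerations, the same bounds hold up to $o(1)$ for its expectation over the coins. This expectation is the average of the acceptance probabilities over $Y_{2N}$ in the constructed PAF.

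The two bounds differ by at least $0.8(\hi-\lo)$. Suppose that an algorithm achieves additive error $(\hi-\lo)/4$. Amplify its success probability by taking medians, apply it to every argument of $Y_{2N}$, and average. This decides satisfiability with bounded error, so $\NP=\RP$.

For skeptical acceptance, use $Y_{2N-1}$ instead. There the accepted fraction is at most $\lo+\tau$ if $\varphi$ is satisfiable, and at least $\hi-\tau$ otherwise.
\end{proof}

\section{Extensions: Bounding Only the In-Load}\label{sec:ext}

We turn to Theorems~\ref{thm:one} and~\ref{thm:zero}. At in-load $1$, cones can be arbitrarily large, as a long cycle of certain attacks shows. We therefore analyze backtracking search instead.

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
An absent or self-attacking argument is not accepted. If $P(a,a)=1$, we return $0$. Otherwise we sample $G$ conditioned on $a$ being present and not attacking itself, and multiply the final estimate by $P(a)(1-P(a,a))$.

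We decide acceptance in $G$ by a search tree. Its nodes are sequences of distinct arguments, and its root is $(a)$. Let $S$ be the set of arguments of a node. If $S$ is not conflict-free, the node is a rejecting leaf. If $S$ is admissible, it is an accepting leaf. Otherwise, let $b$ be the first attacker of $S$, in a fixed order, that $S$ does not attack. For every attacker $u$ of $b$ that does not attack $S$, the node has a child obtained by appending $u$. Every admissible superset of $S$ contains such a $u$. So there is an accepting leaf iff $a$ is accepted.

Fix a sequence whose set $S$ is present. Ask all pairs $(u,v)$ with $v\in S$, and then all pairs from $S$ to attackers of $S$. The result is a history whose known set consists of $S$ and its attackers. It determines whether the sequence is a node, whether $b$ exists, and which argument $b$ is. An argument $u$ that yields a child is not known, and the pair $(u,b)$ is unasked. By Lemma~\ref{lem:history}, the expected number of children is at most $\sum_um(u,b)\le1$.

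By induction, the expected number of nodes at each depth is at most $1$. The tree thus has expected size at most $|A|$. Averaging $O(\varepsilon^{-2})$ samples gives additive error $\varepsilon$ with probability $7/8$. We stop if the total number of nodes exceeds $8|A|$ times the number of samples, which happens with probability at most $1/8$. This is an additive scheme. For in-load at most $\lambda<1$, the argument $a$ is unattacked in a sample with probability at least $1-\lambda$, so the scheme yields an FPRAS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Fix a rational $\delta$ with $0<\delta\le\min(1,\lambda-1)$. For a 3-CNF $\varphi$, start from the standard AF $H$~\citep{DimopoulosT96}. Complementary literals attack each other, literals attack the clauses that contain them, and all clauses attack $a$. Then $a$ is credulously accepted in $H$ iff $\varphi$ is satisfiable.

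All arguments will be certain, and so will the attacks between literals. For every argument $u$ of $H$, add a path $u=u_0\to u_1\to\dots\to u_{2t}$ of certain attacks. For every non-literal $v$, also add a path $v^{2t}\to\dots\to v^1\to v^0=v$ of certain attacks. Replace each attack $(u,v)$ of $H$ on a non-literal by $r$ copies of probability $\delta$. Each copy has the form $(u_i,v^j)$ with $i,j\ge2$ even, and no two copies share an endpoint. Choose $r=O(\log|H|)$ such that, with probability at least $2/3$, every replaced attack has a present copy. A polynomial $t$ suffices. The PAF has in-load at most $1+\delta$, out-load at most $2$, and no odd cycle.

In a stable labeling, $u_i$ has the label of $u$ for even $i$. If a present copy from an argument labeled $I$ hits $v^j$, then $v^j,v^{j-2},\dots,v^0$ are all $O$. If no such copy hits the path of $v$, then $v$ is $I$. So when every replaced attack has a present copy, the stable labelings of $G$ restrict to exactly those of $H$. The acceptance probability of $a$ is therefore at least $2/3$ if $\varphi$ is satisfiable, and at most $1/3$ otherwise.
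\end{proof}

Under stable semantics, a single odd cycle anywhere can destroy all extensions. This lets us impose constraints by means of gadgets that almost never work, provided that we use enough copies.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $\varphi$ have at most $n$ variables and $n$ clauses, with three distinct variables in each clause. The queried argument is isolated, so its acceptance probability is the probability that $G$ has a stable extension.

For each variable, create a source as in Section~\ref{sec:hard}, with $q=1$ and odd size $k=\Theta(\log n)$. \emph{Decode} a labeling of a source as true iff a fraction of at least $1-p+p^2/2$ of it is labeled $I$. Take $k$ so large that $2^k\ge n$ and that, for a fixed choice, all source densities are within $p^2/4$ of their means with probability $1-o(1)$.

A \emph{forbidden pattern} consists of a clause and an $I/O$-labeling of the $3k$ arguments of its three sources whose decoding falsifies the clause. There are at most $n2^{3k}$ forbidden patterns. Let $\theta=(1-p)/(1-p+p^2)<1$, and fix an odd constant $r$ with $\theta^{rp^2/4}\le2^{-6}$.

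A \emph{trap} for a forbidden pattern is a new directed cycle of odd length $3kr$. Each of the $3k$ source arguments $u$ is assigned $r$ arguments of the cycle. If the pattern labels $u$ by $O$, then $u$ attacks these $r$ arguments. If it labels $u$ by $I$, then each of them has a new private attacker, which is attacked by $u$. All in-degrees are at most $2$.

Given the coins of the trap, an $I/O$-labeling of the sources determines the labels of the private attackers. An argument of the cycle \emph{survives} if it has no present attack from an argument outside the cycle that is labeled $I$. The trap \emph{fires} if all attacks of the cycle are present and all its arguments survive. If it fires, there is no stable labeling with these source labels. If it does not, the survivors induce an acyclic AF, and the labeling extends to the trap.

For fixed source labels, the arguments of the cycle survive independently, with the following probabilities.
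\begin{center}
\begin{tabular}{lcc}
\toprule
 & $u$ agrees with the pattern & $u$ disagrees\\
\midrule
pattern labels $u$ by $O$ & $1$ & $1-p$\\
pattern labels $u$ by $I$ & $1-p+p^2$ & $1-p$\\
\bottomrule
\end{tabular}
\end{center}
Let $\pi$ be the probability that a trap fires under its own pattern. Then $\pi\ge(p(1-p))^{3kr}=n^{-O(1)}$. Under a labeling that differs from the pattern in $h$ places, the trap fires with probability at most $\pi\theta^{rh}$. For each forbidden pattern, create $\lceil n/\pi\rceil$ traps. The PAF has polynomial size.

Suppose that $\varphi$ is unsatisfiable. With probability at least $1-n2^{3k}e^{-n}=1-o(1)$, every forbidden pattern has a trap that fires under that pattern. Every $I/O$-labeling of the sources contains a forbidden pattern. So there is no stable extension.

Suppose that $\varphi$ is satisfiable. Label the pairs according to the choice given by a satisfying assignment. By~\eqref{eq:source}, with probability $1-o(1)$ this labeling differs from every forbidden pattern in at least $p^2k/4$ places. It is independent of the coins of the traps. The expected number of traps that fire is then at most
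\[
n2^{3k}(n+1)\,\theta^{rp^2k/4}\ \le\ n(n+1)2^{-3k}=o(1).
\]
So a stable extension exists with probability $1-o(1)$, and additive error $1/3$ suffices to decide satisfiability.
\end{proof}

\section{Discussion}\label{sec:discussion}

We showed that the probabilities of a PAF can make acceptance tractable on every attack graph. With improbable attacks and bounded out-load, the threshold for the in-load is $e$. When only the in-load is bounded, the threshold for credulous acceptance is $1$ under admissible, complete, and preferred semantics, and $0$ under stable semantics.

Monte Carlo estimation for the constellation approach goes back to \citet{LiON11}. A bound on the number of samples does not bound the time needed to evaluate one, and this is what Theorems~\ref{thm:one}(a) and~\ref{thm:tail} supply. \citet{AlfanoCGPT20} approximate a different notion of acceptance, and rule out additive schemes for credulous acceptance in general. Our lower bounds strengthen the latter result up to the boundary of the tractable classes. The exact algorithm of \citet{PopescuW24} treats extension probabilities on graphs of small tree-width. Their preprocessing propagates labels through the certain part of a PAF, whereas we propagate labels within each sample. We know of no earlier FPRAS for credulous acceptance that applies to arbitrary attack graphs.

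Several of our ingredients come from other areas. The grounded labeling is the classification of positions into losses, wins, and draws in a game on a directed graph. For such games on Galton--Watson trees, \citet{HolroydM21} show that draws appear above mean $e$ for Poisson offspring, and they state the threshold $(d+1)^{d-1}/d^d$ for binomial offspring. The latter is the bound on $pq$ in Theorem~\ref{thm:hard}. The former is the $e$-phenomenon of \citet{KarpS81}. \citet{MichelenP23} prove that a closely related inhomogeneous recursion contracts up to $e$. That a threshold on trees can govern worst-case approximability was shown for the hard-core model by \citet{Weitz06} and \citet{Sly10}. Solving small residual pieces exhaustively follows \citet{Beck91}, and representing bits by large bundles with restoring layers follows \citet{vonNeumann56}. The search in Theorem~\ref{thm:one}(a) is a standard proof procedure; see, e.g., \citet{CayrolDM03}. \citet{ReichmanS15} show that other $\NP$-hard problems stay hard under random deletions, using blow-ups and gap reductions.

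Our results have limits. The threshold $e$ is sharp as the bound $p$ on single attacks tends to zero, and we do not determine the threshold for a fixed $p\in(0,1)$. The proof of Theorem~\ref{thm:tail} yields a very small $p$ and a large exponent in $1/\varepsilon$, so it establishes tractability without giving practical running times. Two further questions remain open. One is whether Theorem~\ref{thm:e}(a) holds without the bound on the out-load. The other is whether stable semantics with odd cycles has an additive scheme under the hypotheses of Theorem~\ref{thm:e}(a). By Theorem~\ref{thm:zero}, such a scheme would have to use the bound on the out-load.

\end{document}
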